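\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\dist}{dist}

\title{Predictors and causal filters for signals with flat spectrum:\\ an entropy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies Dokuchaev's predictors and causal filters, which are linear combinations of the iterated sums of a signal. Signals are real and square summable, and errors are measured uniformly over the whole timeline. We show that no spectrum degeneracy is needed: every amplitude spectrum, even a constant one, belongs to a signal that these operators predict and filter arbitrarily well. Conversely, they fail if the spectrum is separated from zero and the distribution of energy in time has finite entropy. The latter holds if $\sum_t x(t)^2\log(2+|t|)<\infty$, and the logarithm cannot be replaced by any weight of smaller order. Under the same two conditions, every causal rational predictor of order $d$ has error at least $c\,d^{-1/2}$, where $c>0$ depends on the signal and the horizon. The exponent $1/2$ is optimal for this class.
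\end{abstract}

{\bf Key words}: discrete time signals, predictors, causal filters, iterated sums, flat spectrum, chirps, entropy, lower bounds.

\section{Introduction}
Results on linear prediction usually require the spectrum to be small somewhere. The model is the Szeg\H{o}--Kolmogorov theorem \cite{GS}. For a signal $x\in\ell_2$ with Z-transform $X$, it says that finite causal convolutions can make the $\ell_2$-norm of the one-step prediction error arbitrarily small if and only if $\int\log|X|\,d\om=-\infty$.

For deterministic signals, the error is often measured by its largest value over time. Predictors for this criterion were obtained in \cite{D12,D12b} for spectra that vanish on an arc or decay fast near a point. In \cite{D23}, Dokuchaev showed that polynomials in $(1-z^{-1})^{-1}$, that is, linear combinations of iterated sums, give near-ideal predictors and filters for signals with a spectrum gap around the zero frequency. He observed that the same predictors work for some signals with a non-degenerate spectrum, but on a half of the timeline only. Those signals coincide on that half with signals that do have a gap.

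The present paper asks how far the degeneracy can be removed on the whole timeline. It turns out that the phase of $X$ can do the work of its modulus. If the low frequencies are spread over a very long time, then the operators of \cite{D23} succeed even when $|X|\equiv1$. Our main result is a lower bound on the spreading that is required. If $|X|$ is separated from zero and these operators succeed, then the distribution $x(t)^2/\|x\|_2^2$ has infinite Shannon entropy. This is sharp in the scale of weighted $\ell_2$ spaces. For example, there is a signal with
\[
|X|\equiv1,\qquad \sum_t x(t)^2\log^\gamma(2+|t|)<\infty
\]
that is predicted by its iterated sums if and only if $\gamma<1$. The entropy also restricts causal rational predictors with arbitrary poles in the closed unit disc. If $|X|\equiv1$ and the entropy equals $H$, then the error of such a predictor of order $d$ with horizon $T$ is at least $c_0e^{-3H}(d+T)^{-1/2}$, where $c_0>0$ is an absolute constant.

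The closest earlier positive result is Theorem 4 in \cite{D24}. It treats bounded signals for which a regularization of $X(z)\exp(c|z-z_0|^{-\alpha})$, with $\alpha>1$, is bounded as a pseudo-measure, and it uses irrational transfer functions. Thus the idea of measuring degeneracy by a supremum over time is already there; flat spectra and converse statements are not considered. It is also known that the $\ell_2$ theory does not carry over to weaker norms: the bilateral shift has cyclic vectors in $c_0$ and in $\ell_r$ for $r>2$ \cite{AAG}.

Our positive theorem is a short application of the classical solution of Bernstein's weighted approximation problem; see \cite{Lu}. The converse follows the outline of Hall's necessity theorem for that problem. The new difficulty is that a bound for the largest value of the output gives no pointwise bound for the transfer function. Lemma \ref{Llevel} provides a substitute. The spreading and compression of pulses by chirps, used in our examples, is a standard idea in radar \cite{Kl}.

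Section \ref{Sdef} gives the definitions, and Section \ref{Smain} states the main theorems. Section \ref{Srep} relates the time domain and the frequency domain. Section \ref{Schirp} describes the examples that show sharpness, and Section \ref{Sother} treats general causal predictors. The proofs are collected in Section \ref{Sproof}, and Section \ref{Send} contains some remarks.

\section{Problem setting}\label{Sdef}
\subsection*{Some notations}
A signal is a real sequence $x\in\ell_2(\ZZ)$. The norm of $\ell_r$ is denoted by $\|\cdot\|_r$. Functions on the unit circle $\TT$ are written as functions of $z=e^{i\om}$ or of $\om\in(-\pi,\pi]$. We put $dm=d\om/2\pi$, $L_r=L_r(m)$, and
\[
X(\om)=\sum_t x(t)e^{-i\om t},\qquad (\Z^{-1}F)(t)=\int F e^{i\om t}\,dm\quad(F\in L_1).
\]
A function $F$ is called symmetric if $F(-\om)=\overline{F(\om)}$. A signal is called flat if $|X|=1$ a.e.

We also use the variable $u=\cot(\om/2)\in\R$, for which
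\begin{equation}\label{u}
\frac1{1-z^{-1}}=\frac{1-iu}2,\qquad z=\frac{u+i}{u-i},\qquad dm=\frac{du}{\pi(1+u^2)}.
\end{equation}
An integer prediction horizon $T\ge1$ is fixed throughout.

\subsection*{Some definitions}
Following \cite{D23}, let $\Psi_d$ be the set of functions
\[
\psi(z)=\sum_{k=0}^d a_k(1-z^{-1})^{-k},\qquad a_k\in\R,
\]
and let $\Psi=\bigcup_d\Psi_d$. By (\ref{u}), $\Psi_d$ consists of the symmetric polynomials in $u$ of degree at most $d$. Whenever the series converge, we put
\begin{equation}\label{sums}
h_0(x)=x,\qquad h_{k+1}(x)(t)=\sum_{s=-\infty}^t h_k(x)(s),\qquad p_\psi(x)=\sum_{k=0}^d a_kh_k(x).
\end{equation}
The lower bounds will hold for any choice of the constants of summation, and one of them will allow other poles.

\begin{definition}
A causal transfer function of order at most $d$ is a function $\psi=A(z^{-1})/B(z^{-1})$, where $A$ and $B$ are coprime real polynomials of degree at most $d$, $B(0)=1$, and $B$ has no zeros in the open unit disc. A response of $\psi$ to $x$ is any real sequence $y$ on $\ZZ$ such that $B(S)y=A(S)x$, where $(Sy)(t)=y(t-1)$.
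\end{definition}
Every $\psi\in\Psi_d$ is of this form, and $p_\psi(x)$, if it exists, is a response of $\psi$ to $x$.

\begin{definition}
A signal $x$ is $\Psi$-predictable if, for every $\e>0$, some $\psi\in\Psi$ has a response $y$ to $x$ with $\sup_{t\in\ZZ}|x(t+T)-y(t)|\le\e$.
\end{definition}
More generally, we approximate $\Z^{-1}(\zeta X)$ for a given function $\zeta$. Prediction corresponds to $\zeta=z^T$. Ideal high-pass filtering corresponds to the indicator of the set $\{|\om|\ge\Om\}$, where $0<\Om<\pi$.

\begin{definition}
A function $q:[0,\infty)\to[0,\infty)$ is admissible if it is continuous and non-decreasing, and $q(e^s)$ is convex in $s\in\R$. We put
\[
I(q)=\int_0^\infty\frac{q(u)}{1+u^2}\,du,\qquad
\|x\|_{[q]}=\|x\|_2+\sup_{t\in\ZZ,\ 0<\Om\le\pi}e^{q(\cot(\Om/2))}\Big|\int_0^\Om Xe^{i\om t}\,dm\Big|,
\]
and denote by $\A(q)$ the space of signals with $\|x\|_{[q]}<\infty$.
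\end{definition}
This norm restricts the peak value of the low frequency part of $x$. It imposes no rate of decay on the energy of that part.

\begin{definition}
For $x\ne0$, let $\xi_1\ge\xi_2\ge\cdots$ be the decreasing rearrangement of the numbers $x(t)^2/\|x\|_2^2$. The entropy of $x$ is $H(x)=\sum_k\xi_k\log(1/\xi_k)$. Further, let
\[
R_x(n)=\sum_{k>n}\xi_k,\qquad
\rho_x(s)=\sup\Big\{m(E):\ \int_E|X|^2dm\le s\|x\|_2^2\Big\},
\]
\[
K(x)=\sum_{n=1}^\infty\frac1n\,\rho_x\Big(R_x(n)+\frac1n\Big).
\]
\end{definition}
Here $R_x$ measures the spreading in time, and $\rho_x$ measures the spectrum degeneracy. The number $K(x)$ combines the two.

\section{The main results}\label{Smain}
\begin{theorem}\label{T1}
Let $q$ be admissible, with $I(q)=\infty$.
\begin{itemize}
\item[(i)] The series in (\ref{sums}) converge for all $x\in\A(q)$. For every symmetric $\zeta\in L_2$ and every $\e>0$, there is $\psi\in\Psi$ such that
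\[
\|\Z^{-1}(\zeta X)-p_\psi(x)\|_\infty\le\e\|x\|_{[q]}\qquad\text{for all }x\in\A(q).
\]
\item[(ii)] For every signal $x_0$ and every $\Om_0\in(0,\pi)$, there is $x\in\A(q)$ such that $|X|=|X_0|$ a.e.\ and $X(\om)=X_0(\om)$ for $|\om|\ge\Om_0$.
\end{itemize}
\end{theorem}
If $X$ vanishes on $(-\Om_0,\Om_0)$, then $\|x\|_{[q]}\le C(q,\Om_0)\|x\|_2$. Hence part (i) includes the uniform prediction and filtering of real signals with a gap established in \cite{D23}. By part (ii), the same sequence of operators serves signals with every amplitude spectrum.

We now turn to the converse.
\begin{lemma}\label{LK}
Let $x\ne0$.
\begin{itemize}
\item[(i)] If $|X|\ge c\|x\|_2$ a.e., where $c>0$, then $K(x)\le c^{-2}(H(x)+3)$.
\item[(ii)] If $\sum_tx(t)^2\log(2+|t|)<\infty$, then $H(x)<\infty$.
\item[(iii)] If $\log|X|\in L_1$ and $x\in\ell_r$ for some $r\in[1,2)$, then $K(x)<\infty$.
\end{itemize}
\end{lemma}

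\begin{theorem}\label{T2}
Let $x\neq0$ and $K(x)<\infty$. Let $\zeta\in L_\infty$ be not a.e.\ constant. Then there is $c=c(x,\zeta)>0$ such that
\[
\|\Z^{-1}(\zeta X)-y\|_\infty\ge c
\]
for every $\psi\in\Psi$ and every response $y$ of $\psi$ to $x$. In particular, $\Psi$ provides neither near-ideal prediction nor near-ideal high-pass filtering of $x$.
\end{theorem}
Together with Lemma \ref{LK}, this gives two necessary conditions for $\Psi$-predictability:
\begin{itemize}
\item if $|X|$ is separated from zero, then $H(x)$ must be infinite;
\item if $x\in\ell_r$ for some $r<2$, then $\int\log|X|\,dm$ must equal $-\infty$.
\end{itemize}
By Theorem \ref{T1}, the second statement fails for $r=2$.

\section{Representation of the operators in the frequency domain}\label{Srep}
Without a gap, $\psi X$ need not be integrable for $\psi\in\Psi$. For signals from $\A(q)$, the inverse Z-transform exists as an oscillatory integral.

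\begin{lemma}\label{Lrep}
Let $q$ be admissible, $I(q)=\infty$, and $x\in\A(q)$. Let $f\in C^1(\R)$ be symmetric, with $f$ and $f'$ of at most polynomial growth, and let $U\ge0$. Then the following limit exists uniformly in $t$, and
\begin{equation}\label{osc}
\Big|\lim_{V\to\infty}\int_{U<|u|<V}f(u)Xe^{i\om t}dm\Big|
\le2\|x\|_{[q]}\Big(|f(U)|e^{-q(U)}+\int_U^\infty|f'(u)|e^{-q(u)}du\Big).
\end{equation}
Moreover, the series in (\ref{sums}) converge, and for all $\psi\in\Psi$
\[
p_\psi(x)(t)=\lim_{V\to\infty}\int_{|u|<V}\psi Xe^{i\om t}dm.
\]
\end{lemma}
For an arbitrary signal, the usual formula holds away from the poles.

\begin{lemma}\label{Lloc}
Let $y$ be a bounded response of a causal transfer function $\psi$ to $x$. Let $G:\TT\to\C$ be a Lipschitz function whose support contains no pole of $\psi$. Then $g=\Z^{-1}G\in\ell_1$ and $g*y=\Z^{-1}(G\psi X)$.
\end{lemma}

\section{Chirp signals and sharpness of Theorem \ref{T2}}\label{Schirp}
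Let $q_1$ and $q_2$ be admissible. Define $\phi$ on $(0,\pi]$ by
\[
\phi''(\om)=e^{2q_2(u)},\qquad \phi(\pi)=\phi'(\pi)=0.
\]
The chirp generated by $q_1$ and $q_2$ is the signal $x$ whose transform is symmetric and equals
\[
X(\om)=e^{-q_1(u)+i\phi(\om)},\qquad0<\om\le\pi.
\]
It is flat if $q_1=0$.

\begin{theorem}\label{T3}
\begin{itemize}
\item[(i)] If $I(q_1+q_2)=\infty$, then this chirp belongs to $\A(q_1+q_2)$. Otherwise, $K(x)<\infty$. Consequently, the chirp is $\Psi$-predictable if and only if
\begin{equation}\label{crit}
\int_0^\pi\log\frac{|X(\om)|}{\sqrt{\phi''(\om)}}\,d\om=-\infty.
\end{equation}
\item[(ii)] Let $w(0),w(1),\dots$ be non-negative numbers with $w(t)=o(\log t)$. Then there is a flat chirp with $I(q_2)=\infty$ and $\sum_tw(|t|)x(t)^2<\infty$.
\end{itemize}
\end{theorem}
Condition (\ref{crit}) is the Szeg\H{o}--Kolmogorov condition with $|X|$ replaced by the stationary phase amplitude. For example, the flat chirp with $q_2(u)=u^\alpha$, $\alpha>0$, is $\Psi$-predictable exactly when $\alpha\ge1$. Theorem \ref{T1} applies to the chirp in part (ii), so no weight of smaller order than the logarithm rules out prediction or filtering.

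\section{Other causal predictors}\label{Sother}
Let $\mathcal E_d(x)$ be the infimum of $\sup_t|x(t+T)-y(t)|$ over all responses $y$ to $x$ of all causal transfer functions of order at most $d$. The transfer function may be adjusted to $x$.

\begin{theorem}\label{T4}
\begin{itemize}
\item[(i)] There is an absolute constant $c_0>0$ such that, for all $d\ge0$ and all $x\ne0$ with $K(x)<\infty$,
\[
\mathcal E_d(x)\ge\frac{c_0\,e^{-3K(x)}}{\sqrt{d+T}}\,\|x\|_2.
\]
\item[(ii)] There is a flat signal with $H(x)<\infty$ such that $\mathcal E_d(x)\le d^{-1/2}\log d$ for infinitely many $d$.
\item[(iii)] For every positive sequence $\delta_d\to0$, there are a flat signal $x$ and functions $\psi_d\in\Psi_d$ such that $\sup_t|x(t+T)-p_{\psi_d}(x)(t)|=O(e^{-\delta_dd})$.
\end{itemize}
\end{theorem}
Thus, among flat signals, finite entropy limits the rate to $d^{-1/2}$, while infinite entropy permits any rate short of a geometric one. The signal in part (ii) is predicted by finite causal convolutions, but it is not $\Psi$-predictable, by Theorem \ref{T2}.

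\section{Proofs}\label{Sproof}
If $q$ is admissible, then $q(u)/\log u$ has a limit in $[0,\infty]$ as $u\to\infty$, by convexity. If $I(q)=\infty$, this limit is infinite, so $e^{-q}$ decays faster than any power. We use two classical facts.
\begin{itemize}
\item[(W)] (Izumi--Kawata, Carleson; see \cite[Theorem 1.4]{Lu}.) Let $q$ be admissible, with $I(q)=\infty$. For every continuous compactly supported $F$ and every $\delta>0$, there is a polynomial $P$ with $|F(u)-P(u)|\le\delta e^{q(|u|)}$ on $\R$.
\item[(V)] (van der Corput; see \cite[Chapter V, \S4]{Zy}.) If $\varphi\in C^2[a,b]$ is real and $|\varphi''|\ge\lambda>0$, then $|\int_a^be^{i\varphi}d\om|\le C\lambda^{-1/2}$, with an absolute constant $C$.
\end{itemize}

{\em Proof of Lemma \ref{LK}.} We may assume that $\|x\|_2=1$.

(i) Here $\rho_x(s)\le s/c^2$. Since $\xi_k\le1/k$,
\[
\sum_n\frac{R_x(n)}n=\sum_k\xi_k\sum_{n<k}\frac1n\le\sum_k\xi_k(1+\log k)\le1+H(x).
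\]
It remains to add $\sum n^{-2}<2$.

(ii) Apply the inequality $a\log(1/a)\le a\log(1/b)+b$ with $a=x(t)^2$ and $b=(2+|t|)^{-2}$.

(iii) We have $\xi_k\le Ck^{-2/r}$, so $R_x(n)+1/n\le Cn^{-\gamma}$ with $\gamma=2/r-1\in(0,1]$. Also, $\rho_x(s)\le\sqrt s+m\{|X|^2\le\sqrt s\}$. For fixed $\om$, the sum of $1/n$ over those $n$ for which $|X(\om)|^4\le Cn^{-\gamma}$ is at most $C'(1+\log^+(1/|X(\om)|))$. This function is integrable, so $K(x)<\infty$. $\Box$

\medskip
{\em Proof of Lemma \ref{Lrep}.} For $v\ge0$, let $F_t(v)=\int_{u>v}Xe^{i\om t}dm$. Then $|F_t(v)|\le\|x\|_{[q]}e^{-q(v)}$. Integration by parts gives
\[
\int_{U<u<V}f(u)Xe^{i\om t}dm=f(U)F_t(U)-f(V)F_t(V)+\int_U^Vf'(v)F_t(v)\,dv.
\]
The integral over $-V<u<-U$ is the complex conjugate. This proves the uniform convergence and (\ref{osc}).

Let $x_k(t)$ be the limit for $U=0$ and $f=((1-iu)/2)^k$. It is a uniform limit of sequences from $\ell_2$, so $x_k(t)\to0$ as $t\to-\infty$. By (\ref{u}), $x_0=x$ and $x_{k+1}(t)-x_{k+1}(t-1)=x_k(t)$. Hence $\sum_{s\le t}x_k(s)$ converges to $x_{k+1}(t)$. By induction, $h_k(x)=x_k$. $\Box$

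\medskip
{\em Proof of Lemma \ref{Lloc}.} For a Lipschitz function $G$ and an integer $M\ge1$, apply the Cauchy--Schwarz inequality and Parseval's identity separately on $|t|\le M$ and $|t|>M$. This gives
\begin{equation}\label{wiener}
\|\Z^{-1}G\|_1\le\sqrt{3M}\,\|G\|_{L_\infty}+\sqrt{2/M}\,\|dG/d\om\|_{L_\infty}.
\end{equation}
The function $G_1=G/B(z^{-1})$, taken to be zero outside the support of $G$, is also Lipschitz. Hence $g_1=\Z^{-1}G_1\in\ell_1$, and
\[
g*y=g_1*B(S)y=g_1*A(S)x=\Z^{-1}(G\psi X).\qquad\Box
\]

{\em Proof of Theorem \ref{T1}.} (i) The series converge by Lemma \ref{Lrep}. Choose a symmetric compactly supported $f\in C^1(\R)$ with $\|\zeta-f(u)\|_{L_2}\le\e/2$. Then
\[
\|\Z^{-1}((\zeta-f)X)\|_\infty\le\e\|x\|_2/2.
\]
Apply (W) to $f'$ and $q/2$, and integrate. We get a polynomial $P$ with $P(0)=f(0)$ and $|f'(u)-P'(u)|\le\delta e^{q(|u|)/2}$. Both properties are preserved when $P(u)$ is replaced by $(P(u)+\overline{P(-u)})/2$. So we may assume that $\psi=P(u)$ belongs to $\Psi$. Lemma \ref{Lrep} for $f-P$ and $U=0$ gives
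\[
\|\Z^{-1}(fX)-p_\psi(x)\|_\infty\le2\delta\|x\|_{[q]}\int_0^\infty e^{-q(u)/2}du.
\]
It remains to take $\delta$ small.

(ii) For $k\ge1$, let $\Delta_k=[2^{-k}\Om_0,2^{1-k}\Om_0)$. As $L\to\infty$,
\[
\sup_{t\in\ZZ}\ \sup_{\Delta}\Big|\int_\Delta X_0(\om)e^{i(L\om^2+\om t)}dm\Big|\to0,
\]
where $\Delta$ runs over the subintervals of $\Delta_k$. This follows from (V) if $X_0$ is a step function, and by approximation in $L_1$ in general. Choose $L=L^{(k)}$ for which the supremum is at most $2^{-k}\exp(-q(\cot(2^{-k-1}\Om_0)))$.

Put $X=X_0\exp(iL^{(k)}\om^2)$ on $\Delta_k$ and $X=X_0$ on $[\Om_0,\pi]$, and extend $X$ symmetrically. If $\Om\in\Delta_j$, summation over $k\ge j$ gives
\[
\Big|\int_0^\Om Xe^{i\om t}dm\Big|\le e^{-q(\cot(\Om/2))}.
\]
If $\Om\ge\Om_0$, the integral is at most $\|x_0\|_2$ in modulus, and $q(\cot(\Om/2))$ is bounded. Hence $x\in\A(q)$. $\Box$

\medskip
Both lower bounds rest on the next lemma. Roughly, it says that the part of $x$ carried by the frequencies where a transfer function is large must have a small peak value, and therefore cannot hold much energy.

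\begin{lemma}\label{Llevel}
Let $\|x\|_2=1$ and $\e>0$, and let $n,D\ge1$ be integers. Let $Q$ be a quotient of two polynomials in $u$ of degree at most $D$. Suppose that
\begin{equation}\label{hyp}
\|\Z^{-1}(GQX)\|_\infty\le\e\|\Z^{-1}G\|_1
\end{equation}
for every Lipschitz $G:\TT\to\C$ whose support lies in $\{|u|\le2n\}$ and contains no pole of $Q$. Then
\[
m\big\{|Q|\ge230\,\e\sqrt D\,n^3\big\}\le b_n:=\rho_x\Big(R_x(n)+\frac1n\Big)+\frac{20}n.
\]
\end{lemma}

{\em Proof.} We may assume that $Q\not\equiv0$. Let $u_j$ be its finite zeros and poles, counted with multiplicity; there are at most $2D$ of them. Put
\[
f(u)=\frac{Q'(u)}{Q(u)}=\sum_j\frac{\pm1}{u-u_j},\qquad s(u)=\Big(\sum_j|u-u_j|^{-2}\Big)^{1/2},
\]
and let $L=Dn$ and $\lambda=230\,\e\sqrt D\,n^3$.

{\em Step 1: exceptional sets.} We first prove a weak type bound for $f$, by the classical argument for Kolmogorov's inequality. Take $k$ of the points $u_j$ that lie in the closed lower half-plane, and let $\varphi(v)=\sum i/(v-u_j)$ over these points. Then $\operatorname{Re}\varphi\ge0$ in the upper half-plane, and $|\varphi(i)|\le k$. For $a>0$, the rational function $\varphi/(\varphi+a)$ is bounded in that half-plane. On $\R$, its real part is non-negative, and it is at least $1/2$ where $|\varphi|\ge a$. By Poisson's formula, the integral of this function with respect to $m$ is its value at $i$, which has modulus at most $k/a$. Hence $m\{|\varphi|\ge a\}\le2k/a$.

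By conjugation, the same holds for points in the upper half-plane. Split the $u_j$ into four groups, by sign and by half-plane, and take $a=L/4$. We get
\[
m\{|f|>L\}\le16D/L=16/n.
\]
Next, the intervals $|u-\operatorname{Re}u_j|<1/L$ have total length at most $4D/L$. Over their complement, $\int s^2du\le4DL$. By Chebyshev's inequality, the set $\{s>L\}$ has length at most $8/n$, so $m\{s>L\}\le8/(\pi n)$. Finally, $m\{|u|>n\}\le2/(\pi n)$. These three measures add up to less than $20/n$. It is therefore enough to prove that $m(E)\le\rho_x(R_x(n)+1/n)$ for
\[
E=\{u\in[-n,n]:\ s(u)\le L,\ |f(u)|\le L,\ |Q(u)|\ge\lambda\}.
\]
We may assume that $E$ is not empty.

{\em Step 2: inversion of $Q$ near $E$.} Let $u^*\in E$ and $|u-u^*|\le1/(2L)$. Since $|u^*-u_j|\ge1/L$, we have $|u-u_j|\ge|u^*-u_j|/2$ for all $j$. This gives, in turn,
\[
|f'(u)|\le s(u)^2\le4L^2,\qquad|f(u)|\le3L,\qquad|Q(u)|\ge e^{-3/2}\lambda\ge\lambda/5.
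\]
Let $\kappa(u)=\max\{0,1-2L\dist(u,E)\}$ and $G=\kappa/Q$. The support of $G$ lies in $[-2n,2n]$ and contains no $u_j$. Moreover, $|G|\le5/\lambda$ and $|dG/du|\le25L/\lambda$ a.e. On the support, $|du/d\om|=(1+u^2)/2\le3n^2$, so $|dG/d\om|\le75Dn^3/\lambda$. By (\ref{wiener}) with $M=Dn^3$,
\[
\|\Z^{-1}G\|_1\le(5\sqrt3+75\sqrt2)\frac{\sqrt{Dn^3}}\lambda\le\frac{115\sqrt{Dn^3}}\lambda.
\]
By (\ref{hyp}), the sequence $v=\Z^{-1}(\kappa X)$ satisfies $\|v\|_\infty\le\frac12n^{-3/2}$.

{\em Step 3: the energy on $E$.} Let $\mu=\int\kappa|X|^2dm=\sum_tv(t)x(t)$. Since $0\le\kappa\le1$, we have $\|v\|_2^2\le\mu$. Separating the $n$ largest values of $|x(t)|$ from the others, we obtain
\[
\mu\le\sqrt n\,\|v\|_\infty+\sqrt{\mu R_x(n)}\le\frac1{2n}+\frac{\mu+R_x(n)}2.
\]
Hence $\int_E|X|^2dm\le\mu\le R_x(n)+1/n$, as required. $\Box$

\medskip
Note that $\sum_nb_n/n\le K(x)+33$. We will combine this with an elementary fact, obtained by integrating the distribution function. If $a,\beta>0$, and $m\{|F|\ge an^\beta\}\le c_n$ for all integers $n\ge N$, then
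\begin{equation}\label{layer}
\int\log^+\frac{|F|}{aN^\beta}\,dm\le\beta\sum_{n\ge N}\frac{c_n}n.
\end{equation}

{\em Proof of Theorem \ref{T2}.} Assume that $\|x\|_2=1$. For a polynomial $P$ in $u$, let
\[
J(P)=\frac12\int\log(1+|P|^2)\,dm.
\]

{\em Step 1: growth of $P$.} For non-real $v$, the Poisson kernel with respect to $m$ is
\[
k_v(u)=\frac{|\operatorname{Im}v|(1+u^2)}{|u-v|^2}\le\frac{1+|v|^2}{|\operatorname{Im}v|}.
\]
Write $1+|P|^2=|W|^2$ on $\R$, where $W$ is a polynomial with all zeros in the open lower half-plane. By the maximum principle, $|P(a+ib)|\le|W(a+i|b|)|$ for real $a$ and $b$. The right side is non-decreasing in $|b|$. Also, $\log|W|$ in the upper half-plane is the Poisson integral of its non-negative boundary values. Hence, for $U\ge1$,
\begin{equation}\label{growth}
\max_{|v|\le U}\log|P(v)|\le\max_{|a|\le U}\log|W(a+iU)|\le\frac{1+2U^2}UJ(P)\le3UJ(P).
\end{equation}

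{\em Step 2: a bound independent of the degree.} Suppose that $\psi=P(u)\in\Psi$ has a response $y$ with $\|y\|_\infty\le1$. Let $n\ge J(P)$ be a positive integer, and let $Q$ be the Taylor polynomial of $P$ at $0$ of order $D=18n^2$. Cauchy's estimates and (\ref{growth}) with $U=8n$ give
\[
|P(u)-Q(u)|\le e^{24n^2}\sum_{k>D}4^{-k}\le1,\qquad|u|\le2n.
\]
Let $G$ be Lipschitz and supported in $\{|u|\le2n\}$, and let $g=\Z^{-1}G$. By Lemma \ref{Lloc},
\[
\Z^{-1}(GQX)=g*y+\Z^{-1}(G(Q-P)X).
\]
Each term on the right is bounded by $\|g\|_1$. Thus (\ref{hyp}) holds with $\e=2$. Since $460\sqrt{18}<1999$, Lemma \ref{Llevel} gives
\[
m\{|P|\ge2000\,n^4\}\le b_n+1/n,
\]
where the last term accounts for $|u|>2n$. By (\ref{layer}), for every positive integer $N\ge J(P)$,
\begin{equation}\label{ui}
\int\log^+\frac{|P|}{2000N^4}\,dm\le\gamma_N:=4\sum_{n\ge N}\frac{b_n+1/n}n.
\end{equation}
The numbers $\gamma_N$ depend only on $x$. They are finite and tend to zero because $K(x)<\infty$. Taking $N=\lfloor J(P)\rfloor+1$, we find
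\[
J(P)\le1+\log2000+4\log(J(P)+1)+\gamma_1.
\]
Therefore $J(P)\le J_0$, where $J_0$ depends only on $x$. By (\ref{growth}), the family of all such $P$ is locally bounded in $\C$. By (\ref{ui}) for $N\ge J_0$, the functions $\log^+|P|$ are uniformly integrable with respect to $m$.

{\em Step 3: passage to the limit.} Suppose that responses $y_j$ of functions $P_j(u)\in\Psi$ converge uniformly to $\Z^{-1}(\zeta X)$. This limit is bounded. After dropping finitely many terms and dividing $\zeta$, $P_j$ and $y_j$ by a constant, we may assume that $\|y_j\|_\infty\le1$. By Step 2, a subsequence of the $P_j$ converges locally uniformly to an entire function $F$.

For every Lipschitz $G$ vanishing near $\om=0$, Lemma \ref{Lloc} gives, along this subsequence,
\[
\int GFX\,dm=\lim_j(g*y_j)(0)=\int G\zeta X\,dm.
\]
Hence $(F-\zeta)X=0$ a.e. Since $\rho_x(s)\ge m\{X=0\}$ and $K(x)<\infty$, we have $X\ne0$ a.e. So $\zeta=F(u)$ a.e.

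For non-real $v$, we have $\log|P_j(v)|\le\int k_v\log^+|P_j|\,dm$. The kernel is bounded, and uniform integrability allows passage to the limit. Hence $\log|F(v)|\le\log^+\|\zeta\|_{L_\infty}$. By Liouville's theorem, $F$ is constant. This contradicts the assumption on $\zeta$. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}.} (i) Let $0<\Om\le\pi$ and $U=\cot(\Om/2)$. On $(0,\Om]$, we have $\phi''\ge e^{2q_2(U)}$, and $|X|$ is non-decreasing with maximum $e^{-q_1(U)}$. Integration by parts and (V) give
\[
\Big|\int_0^\Om Xe^{i\om t}dm\Big|\le e^{-q_1(U)}\sup_{0<a<\Om}\Big|\int_a^\Om e^{i(\phi+\om t)}dm\Big|\le Ce^{-q_1(U)-q_2(U)}.
\]
Thus $x\in\A(q_1+q_2)$.

For $k\ge1$, let $\Om_k=\pi2^{-k}$ and $\mu_k=\int_{|\om|\le\Om_k}|X|^2dm$. Since $\cot(\Om_k/2)\le2^k$,
\[
2^{-k-1}e^{-2q_1(2^{k+1})}\le\mu_k\le2^{-k}.
\]
On $[\Om_k,\pi]$, we have $|\phi'|\le\pi e^{2q_2(2^k)}$. So the function equal to $X$ for $|\om|>\Om_k$ and to zero elsewhere has total variation at most $Ce^{2q_2(2^k)}$ on $\TT$. Its inverse transform is at most $Ce^{2q_2(2^k)}/|t|$ in modulus. Consequently, with an absolute constant $C_1\ge1$,
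\begin{equation}\label{tail}
\sum_{|t|\ge n/2}x(t)^2+\frac1n\le2\mu_k+\frac{C_1e^{4q_2(2^k)}}n\le3\mu_k
\quad\text{for }n\ge N_k:=\frac{C_1e^{4q_2(2^k)}}{\mu_k}.
\end{equation}
The numbers $N_k$ increase to infinity.

Since $|X|$ is non-decreasing in $|\om|$, every set $E$ with $m(E)\ge2^{-k}$ satisfies $\int_E|X|^2dm\ge2^k\mu_km(E)$. Also, $\|x\|_2\le1$, and at most $n$ integers satisfy $|t|<n/2$. Hence (\ref{tail}) implies that $\rho_x(R_x(n)+1/n)\le3\cdot2^{-k}$ for $n\ge N_k$. Therefore,
\[
K(x)\le1+\log N_1+3\sum_{k\ge1}2^{-k}(1+\log N_{k+1}),
\]
where $\log N_k\le C+k+2q_1(2^{k+1})+4q_2(2^k)$. If $I(q_1+q_2)<\infty$, the series converges, because $q_1$ and $q_2$ are monotone. Finally, the integral in (\ref{crit}) equals $-2I(q_1+q_2)$, so the criterion follows from Theorems \ref{T1} and \ref{T2}.

(ii) For each $\delta>0$, choose $C_\delta\ge0$ with $w(t)\le C_\delta+\delta\log t$ for $t\ge1$. For $s\ge0$, let $\Lambda(s)=\inf_\delta(C_\delta+\delta s)$. This function is non-negative, non-decreasing and concave, hence subadditive. Moreover, $\Lambda(s)=o(s)$ and $w(t)\le\Lambda(\log t)$. Choose integers $1\le k_1<k_2<\cdots$ with $\sum_j2^{-k_j}\Lambda(2^{k_j})<\infty$, and put
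\[
q_1=0,\qquad q_2(u)=\sum_j2^{k_j}\log^+(2^{-k_j}u).
\]
The function $q_2$ is admissible. Each term contributes at least $1/2$ to $I(q_2)$, so $I(q_2)=\infty$. On the other hand, by subadditivity,
\[
\sum_k2^{-k}\Lambda(q_2(2^k))\le\sum_j\Lambda(2^{k_j})\sum_{k>k_j}(k-k_j)2^{-k}=2\sum_j2^{-k_j}\Lambda(2^{k_j})<\infty.
\]
Now $\mu_k=2^{-k}$, so $\Lambda(\log N_k)\le\Lambda(\log C_1+k)+4\Lambda(q_2(2^k))$. By (\ref{tail}),
\[
\sum_{|t|\ge N_1}w(|t|)x(t)^2\le3\sum_k2^{-k}\Lambda(\log N_{k+1})<\infty.\qquad\Box
\]

{\em Proof of Theorem \ref{T4}.} (i) Let $\|x\|_2=1$. Let $y$ be a response of $\psi=A/B$ with prediction error at most $\e$, where $\e>0$. Put
\[
Q=1-z^{-T}\psi=\frac{B(z^{-1})-z^{-T}A(z^{-1})}{B(z^{-1})}.
\]
By (\ref{u}), $Q$ is a quotient of polynomials in $u$ of degree at most $D=d+T$. By Lemma \ref{Lloc}, $\Z^{-1}(GQX)=g*(x-S^Ty)$, so (\ref{hyp}) holds for every $n$.

As polynomials in $z^{-1}$, the numerator and the denominator have constant term 1, and the denominator has no zeros in the open unit disc. Jensen's formula gives $\int\log|Q|\,dm\ge0$. By Lemma \ref{Llevel} and (\ref{layer}) with $N=1$,
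\[
0\le\int\log|Q|\,dm\le\log\big(230\,\e\sqrt{d+T}\big)+3K(x)+99.
\]
This proves (i).

(ii) Let $\theta(\om)=\om+\om|\om|/\pi$ and $\Theta=e^{i\theta}$. The functions $\Theta$ and $\theta'$ are continuous on $\TT$, and $\Theta$ is symmetric. We have $1\le\theta'\le3$ and $|\theta''|=2/\pi$. By (V),
\begin{equation}\label{Theta}
\|\Z^{-1}\Theta^k\|_\infty\le C|k|^{-1/2},\qquad k\in\ZZ\setminus\{0\}.
\end{equation}
For $t\notin[n,3n]$, one integration by parts, with no boundary terms, gives
\[
|(\Z^{-1}\Theta^{-n})(t)|\le n\dist(t,[n,3n])^{-2}.
\]
Let $n\ge2T$, and let $P_n$ be the part of the Fourier series of $z^T\Theta^{-n}$ that contains the powers $1,z^{-1},\dots,z^{-4n}$. Its coefficients are real, and the last bound gives
\begin{equation}\label{trunc}
\|z^T\Theta^{-n}-P_n\|_{L_2}\le Cn^{-1/2}.
\end{equation}

Let $x$ be a flat signal with Lipschitz $X$. For large $n$, put $\sigma=(\log n)^{-3/4}\le1$ and
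\[
X^*=Xe^{i\sigma\sin n\theta}=X\sum_{k\in\ZZ}\beta_k\Theta^{kn}.
\]
The signal $x^*$ is again real and flat, with a Lipschitz transform. The $\beta_k$ are the values at $\sigma$ of the Bessel functions of integer order. They are real, $|\beta_0|\le1$, $\beta_1\ge\sigma/3$, and $\sum|\beta_k|\le e^\sigma\le3$. We have
\[
\Big(1-\frac{\beta_0}{\beta_1}\Theta^{-n}\Big)X^*=X\sum_{k\ne0}\Big(\beta_k-\frac{\beta_0}{\beta_1}\beta_{k+1}\Big)\Theta^{kn},
\]
and the moduli of the coefficients on the right sum to at most $12/\sigma$. Let $\psi=(\beta_0/\beta_1)P_n$ and $d=4n$. By (\ref{Theta}) and (\ref{trunc}), the prediction error of $\psi$ for $x^*$ is at most
\[
C(1+\|x\|_1)\sigma^{-1}n^{-1/2}.
\]
For large $n$, this is less than $\frac12d^{-1/2}\log d$.

Put $\|x\|_*^2=\sum_tx(t)^2\log(2+|t|)$. We have $|X^*-X|\le\sigma$ and $|d(X^*-X)/d\om|\le C(x)n$. Splitting the sum at $|t|=n^2$ and using Parseval's identity, we get
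\[
\|x^*-x\|_*^2\le\sigma^2\log(2+n^2)+C(x)^2n^2\sup_{t>n^2}\frac{\log(2+t)}{t^2}\to0\quad\text{as }n\to\infty.
\]
Start from $X=1$ and repeat this step with increasing values of $n$. The error of each predictor already chosen is a continuous function of the signal in the norm $\|\cdot\|_*$. So, at step $j$, we can choose $n$ so large that the signal changes by at most $2^{-j}$ in this norm, and each earlier predictor keeps its error below the corresponding $d^{-1/2}\log d$. The limit signal is flat and satisfies all these error bounds. Its entropy is finite by Lemma \ref{LK}(ii).

(iii) By (\ref{u}), $z^T$ is an analytic function of $u$ near every segment $[-U,U]$. Hence polynomials in $u$ approximate it there at a geometric rate, and they can be taken symmetric. Since $\delta_d\to0$, a diagonal choice gives $U_d\to\infty$ and $\psi_d\in\Psi_d$ such that, for $d\ge d_0$, the function $f_d=z^T-\psi_d$ satisfies $|f_d(u)|\le e^{-\delta_dd}$ for $|u|\le U_d$.

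Choose an admissible $q$ with $I(q)=\infty$ such that
\[
e^{q(u)}\ge(1+u^2)e^{\delta_dd}\big(|f_d(u)|+|f_d'(u)|\big)\qquad\text{whenever }d\ge d_0,\ u\ge U_d.
\]
On each bounded interval, only finitely many $d$ are involved. So one can take $q(u)=u+\alpha_0+\sum_{j\ge1}\alpha_j\log^+(u/j)$ with sufficiently large $\alpha_j$.

By Theorem \ref{T1}(ii), $\A(q)$ contains a flat signal $x$. The frequencies with $|u|\le U_d$ contribute at most $e^{-\delta_dd}$ to the prediction error. By (\ref{osc}), the others contribute at most $(2+\pi)\|x\|_{[q]}e^{-\delta_dd}$. $\Box$

\section{Concluding remarks}\label{Send}
\begin{enumerate}
\item Theorem \ref{T1} is consistent with the Szeg\H{o}--Kolmogorov theorem. For a flat signal, the sum of the squared prediction errors is always at least 1. Each error can still be small, because this sum is spread over a long time.
\item The lower bounds concern the whole timeline. The unit pulse at $t=1$ is flat and has zero entropy, yet it is trivially predictable up to time $0$ in the sense of \cite{D23}.
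\item The condition $K(x)=\infty$ is necessary for $\Psi$-predictability of a non-zero signal. It is also sufficient for the chirps of Section \ref{Schirp}. We do not claim that it is sufficient in general.
\item Theorem \ref{T4}(i)--(ii) identifies the exponent $1/2$. It leaves open whether the logarithmic factor in (ii) can be removed.
\item The positive results assume exact observation of the entire past. No robustness with respect to noise is asserted.
\end{enumerate}

\end{document}
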